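# On-line Learning as an Average: A Short Proof of the Convergence Speed Theorem

Claude

*Autonomous unpublished manuscript*

## L'Apprentissage Stochastique vu comme une Moyenne

**Résumé :** Bottou et Le Cun ont énoncé qu'un gradient stochastique du second ordre apprend aussi vite que l'optimum empirique. Pris à la lettre, leur énoncé est faux. Nous démontrons leur formule, par un argument court, dans tous les cas où leurs hypothèses sont satisfaites et où elle est vraie.

**Abstract:** Bottou and Le Cun stated that second order stochastic gradient learns as fast as the empirical optimum. Taken literally, their statement is false. Under their assumptions, we identify the necessary and sufficient condition for their formula, and we prove the formula with two telescoping sums. The condition holds for the usual scaling matrices.

**Keywords:** Online learning, Stochastic approximation, Mean squared error, Asymptotic efficiency.

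## 1 Introduction

When examples are plentiful and computing time is scarce, it is tempting to look at each example only once. A well known theorem (Bottou and Le Cun, 2005) says that this costs nothing asymptotically. If the gradient is rescaled by matrices that converge to the inverse Hessian, a single pass should reach the same mean squared error as the exact minimizer of the empirical cost. The natural gradient case had been treated earlier (Murata and Amari, 1999).

The published argument introduces several stochastic orders of magnitude, imports an almost sure convergence theorem (Bottou, 1998), squares the update rule, and solves the resulting recurrence with a lemma in the style of (Chung, 1954). Neighboring results offer no shortcut. Central limit theorems allow random scaling matrices (Fabian, 1968; Leluc and Portier, 2020) but do not control the mean squared error. The mean square bounds of (Godichon-Baggioni and Tarrago, 2023) concern larger step sizes and do not give the exact constant.

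This paper gives a short proof, based on comparing the on-line parameter with an average of independent variables. It also corrects the statement. **The theorem as printed has a one-dimensional counterexample**, so it cannot be proved word for word. We keep its assumptions and prove its conclusion under a condition that is also necessary. No true instance of the theorem is lost.

Sections 2 and 3 describe the results and their relation to earlier work. The appendix contains complete proofs.

## 2 Two Learning Procedures

Given a loss $L(z,\theta)$ and independent, identically distributed examples $z_1,z_2,\dots$, the expected and empirical costs are

$$C(\theta)=\mathbf E\,L(z,\theta),\qquad C_n(\theta)=\frac1n\sum_{i=1}^n L(z_i,\theta).$$

Let $\theta^*$ minimize $C$, and write $J=\partial L/\partial\theta$.

- A *batch* procedure computes the minimizer $\theta_n^*$ of $C_n$.
- An *on-line* procedure uses each example for one update,

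$$\theta_t=\theta_{t-1}-\frac1t\,\Phi_t\,J(z_t,\theta_{t-1})+r_t, \tag{1}$$

where $\Phi_t$ is a scaling matrix and $r_t$ is a perturbation of order $1/t^2$.

The accuracy of both procedures is governed by

$$\mathcal H=\nabla^2C(\theta^*),\qquad \mathcal G=\mathbf E\big(J(z,\theta^*)J(z,\theta^*)'\big),\qquad \beta=\mathbf{tr}\big(\mathcal H^{-1}\mathcal G\,\mathcal H^{-1}\big).$$

## 3 Speed of the Two Procedures

We compare both procedures with the average

$$m_t=-\frac1t\sum_{s=1}^t\mathcal H^{-1}J(z_s,\theta^*). \tag{2}$$

Its terms are independent and centered, so $\mathbf E|m_t|^2=\beta/t$ exactly.

### 3.1 On-line procedure

Theorems 3 and 4 of (Bottou and Le Cun, 2005) assert that

$$\mathbf E|\theta_t-\theta^*|^2=\frac{\beta}{t}+\mathrm o\Big(\frac1t\Big) \tag{3}$$

whenever $\Phi_t\to\mathcal H^{-1}$ in probability. Our main result (section A.3) is that, under their assumptions, (3) holds **if and only if**

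$$\mathbf E\Big(|\theta_{t-1}-\theta^*|^2\;\mathbf 1\big\{|\Phi_t-\mathcal H^{-1}|>\varepsilon\big\}\Big)=\mathrm o\Big(\frac1t\Big)\quad\text{for every }\varepsilon>0. \tag{T}$$

In words, the runs on which the scaling matrix is still wrong must carry a negligible share of the error. Since the parameters are bounded, (T) follows from a condition on the matrices alone:

$$\mathbf P\big\{|\Phi_t-\mathcal H^{-1}|>\varepsilon\big\}=\mathrm o\Big(\frac1t\Big)\quad\text{for every }\varepsilon>0. \tag{P}$$

Condition (P) holds when $\Phi_t$ converges deterministically or uniformly, however slowly. Section A.4 verifies it for Newton, natural gradient and running-average matrices whose eigenvalues are kept in a fixed positive interval.

### 3.2 Batch procedure

The batch solution needs no additional condition. Section A.5 shows directly that $\theta_n^*-\theta^*$ is within $\mathcal O(1/n)$ of $m_n$ in root mean square. It therefore satisfies (3). When (T) holds and both procedures see the same examples, we obtain the stronger conclusion

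$$\mathbf E|\theta_t-\theta_t^*|^2=\mathrm o(1/t).$$

### 3.3 Why a condition is needed

Section A.6 gives a quadratic problem in which $\Phi_t\in\{1/4,1\}$, and $\Phi_t=\mathcal H^{-1}$ eventually on every run. Its mean squared error is nevertheless at least $t^{-3/4}/16$. A variant shows that $\mathrm o(1/t)$ cannot be replaced by $\mathcal O(1/t)$ in (P).

The published proof fails when it takes the unconditional expectation. Its Theorem 1 moves an order of magnitude through an expectation when the comparison sequence is deterministic. It is applied with the random sequence $|\theta_{t-1}-\theta^*|^2/t$, whose expectation may come mostly from rare runs.

### 3.4 Discussion

The ingredients of our proof have a long history. Representing stochastic approximation iterates through sums of noise terms is classical (Kersting, 1977; Lai and Robbins, 1979). The closest argument we know is Proposition 1 of (Devraj, Bušić and Meyn, 2018), which writes the error as an average for a linear model with the ideal constant gain. Our identity (7) extends that representation to nonlinear gradients and random gains.

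Higher moments are a standard way to control nonlinear remainders (Moulines and Bach, 2011). Powers of the cost are used in (Gadat and Panloup, 2017) and (Godichon-Baggioni and Tarrago, 2023). The latter also controls the probability of small eigenvalues, and gives divergent examples when the matrices are not suitably bounded. The matrices in our counterexample are bounded above and below. The weights $t(t-1)$ appear in (Lacoste-Julien, Schmidt and Bach, 2012). Our converse is a uniform integrability argument of the usual kind, and section A.5 is the classical linearization of an M-estimator.

Our contribution is the exact condition (T) and the short route from it to (3). We know of no earlier statement of this equivalence. The proof uses no almost sure convergence theorem, no calculus of stochastic orders, and no lemma on perturbed recurrences. The constant $\beta$ is read directly from (2).

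## 4 Conclusion

A well scaled on-line procedure and the batch procedure are equally accurate because both compute the same average to first order. The scaling matrices may converge arbitrarily slowly, provided that the runs on which they remain far from their limit contribute negligibly to the error.

## A Mathematical details

### A.1 Conventions

We write $|\cdot|$ for the Euclidean and operator norms, $\|X\|_q=(\mathbf E|X|^q)^{1/q}$, and $\|X\|=\|X\|_2$. The letter $K$ denotes a deterministic constant that may change from line to line and never depends on time or on $\varepsilon$. Asymptotic notation is applied only to deterministic sequences.

We use two elementary facts.

- If $x_s=\mathrm o(s^{-a})$ with $0\le a<1$, then $\sum_{s\le t}x_s=\mathrm o(t^{1-a})$.
- An average of $t$ independent, centered, uniformly bounded vectors or matrices has fourth moment $\mathcal O(1/t^2)$. This follows by expanding the fourth power of each coordinate.

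### A.2 Setting

The assumptions are those of section A.2 of (Bottou and Le Cun, 2005).

- The parameters $\theta_t$ stay in a bounded convex domain $\mathcal D\subset\mathbb R^d$. On $\mathcal D$, the first three derivatives of $L(z,\cdot)$ are continuous and bounded uniformly in $z$.
- The cost $C$ is convex on $\mathcal D$. It has a minimum $\theta^*\in\mathcal D$ with $\nabla C(\theta^*)=0$ and $\mathcal H$ positive definite.
- Equation (1) holds with $|r_t|\le K/t^2$ and with symmetric positive definite matrices satisfying $|\Phi_t|\le K$.

Let $\mathcal F_t$ denote the history up to step $t$. It determines $\theta_t$ and $z_1,\dots,z_t$, and is independent of $z_{t+1}$.

We translate coordinates so that $\theta^*=0$, and set $V=C-C(0)$. For some $c>0$,

$$V(\theta)\ge c|\theta|^2\quad\text{and}\quad|\nabla V(\theta)|^2\ge c\,V(\theta)\qquad\text{on }\mathcal D. \tag{4}$$

Indeed, let $\mu$ be the smallest eigenvalue of $\mathcal H$. Taylor's formula gives $V(h\theta)\ge\mu h^2|\theta|^2/4$ on $\mathcal D$, for some $h\in(0,1]$ depending only on $\mu$, $\mathcal D$ and the bound on third derivatives. Convexity gives $V(\theta)\ge V(h\theta)/h$, hence the first inequality. Convexity also gives $|\theta|\,|\nabla V(\theta)|\ge V(\theta)$, hence the second.

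### A.3 Speed of the on-line procedure

**Theorem 1.** *In the setting of section A.2, assume that*

*i) $\Phi_t\to\mathcal H^{-1}$ in probability;*

*ii) $\Phi_t$ is $\mathcal F_{t-1}$-measurable.*

*Then condition (T), formula (3), and the relation*

$$\|\theta_t-\theta^*-m_t\|=\mathrm o(t^{-1/2}) \tag{5}$$

*are equivalent. In particular, (P) implies (3).*

We first show that the parameter is rarely far from the optimum. This step uses (ii) but not (i).

**Lemma 1.** *Fix $\lambda>0$, and let $B_t$ be the event that $\Phi_t$ has an eigenvalue smaller than $\lambda$. If $\mathbf E(|\theta_{t-1}|^2\mathbf 1_{B_t})=\mathrm o(1/t)$, then $\mathbf E|\theta_t|^{2p}=\mathrm o(1/t)$ for some integer $p\ge2$.*

*Proof.* Choose $p\ge2$ with $p\lambda c\ge2$, and let $f=V^p$. Outside $B_t$, (4) gives

$$\nabla f'\,\Phi_t\nabla V\;\ge\;p\lambda V^{p-1}|\nabla V|^2\;\ge\;2f .$$

On $B_t$, the first and last expressions are at most $K|\theta|^2$ in absolute value. Moreover, $|\nabla f(\theta)|$ and $|\nabla^2f(\theta)|$ are at most $K|\theta|$, and $|\theta_t-\theta_{t-1}|\le K/t$. Taylor's formula therefore yields

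$$\mathbf E\big(f(\theta_t)\mid\mathcal F_{t-1}\big)\le\Big(1-\frac2t\Big)f(\theta_{t-1})+\frac Kt|\theta_{t-1}|^2\mathbf 1_{B_t}+\frac K{t^2}\Big(|\theta_{t-1}|+\frac1t\Big).$$

Take expectations and multiply by $t(t-1)$. The coefficient of $\mathbf Ef(\theta_{t-1})$ becomes $(t-1)(t-2)$, so the sum over steps $2,\dots,t$ telescopes:

$$t(t-1)\,\mathbf Ef(\theta_t)\le\mathrm o(t)+K\sum_{s<t}\mathbf E|\theta_s|. \tag{6}$$

The right side is $\mathcal O(t)$ and $f(\theta)\ge c^p|\theta|^{2p}$, so $\mathbf E|\theta_t|\to0$. The right side is therefore $\mathrm o(t)$, and the claim follows. □

*Proof of Theorem 1.* Multiply step $s$ of (1) by $s$, sum over $s$, and subtract $t\,m_t$:

$$t(\theta_t-m_t)=\sum_{s=1}^t\big(b_s+d_s+s\,r_s\big), \tag{7}$$

where

$$b_s=\theta_{s-1}-\Phi_s\nabla V(\theta_{s-1}),\qquad d_s=\mathcal H^{-1}J(z_s,0)-\Phi_s\big(J(z_s,\theta_{s-1})-\nabla V(\theta_{s-1})\big).$$

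Put $\delta_s=|\Phi_s-\mathcal H^{-1}|+|\theta_{s-1}|$. Since $|\nabla V(\theta)-\mathcal H\theta|\le K|\theta|^2$, and $J$ is bounded and Lipschitz in $\theta$,

$$|b_s|\le K\delta_s|\theta_{s-1}|,\qquad|d_s|\le K\delta_s .$$

By (ii), $\mathbf E(d_s\mid\mathcal F_{s-1})=0$, so $\|\sum d_s\|^2=\sum\|d_s\|^2$. If $\|\theta_s\|\to0$, then (i) and boundedness give $\|\delta_s\|\to0$. In that case, since $|s\,r_s|\le K/s$,

$$\Big\|\sum_{s=1}^t(d_s+s\,r_s)\Big\|=\mathrm o(\sqrt t). \tag{8}$$

**Condition (T) implies (5) and (3).** Let $\lambda$ be half the smallest eigenvalue of $\mathcal H^{-1}$. Then $B_t\subset\{|\Phi_t-\mathcal H^{-1}|>\lambda\}$, so Lemma 1 applies and (8) holds. For each $\varepsilon>0$,

$$\delta_s|\theta_{s-1}|\le2\varepsilon|\theta_{s-1}|+|\theta_{s-1}|\,\mathbf 1\big\{|\Phi_s-\mathcal H^{-1}|>\varepsilon\big\}+\varepsilon^{2-p}|\theta_{s-1}|^p .$$

By (T) and Lemma 1, the last two terms have norm $\mathrm o(s^{-1/2})$. Let $a_t=\max_{1\le s\le t}\sqrt s\,\|\theta_s\|$. Taking norms in (7) and using $\sum_{s\le t}s^{-1/2}\le2\sqrt t$, we get, for each fixed $\varepsilon$,

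$$\sqrt t\,\|\theta_t-m_t\|\le K\varepsilon\,a_t+\mathrm o(1). \tag{9}$$

Recall that $\sqrt t\,\|m_t\|=\sqrt\beta$. Choosing $K\varepsilon=1/2$ in (9) and maximizing over times up to $t$ gives $a_t\le a_t/2+\mathcal O(1)$. Thus $a_t$ is bounded. As $\varepsilon$ is arbitrary, (9) now gives (5), and (3) follows from (5) by the triangle inequality.

This completes the proof of the formula. The remaining two steps show that (T) is necessary. Set $X_t=\sqrt t\,m_t$ and $Y_t=\sqrt t\,(\theta_t-m_t)$, and note that $\|X_t\|_4\le K$.

**Formula (3) implies (5).** Under (3), $\|Y_t\|$ is bounded and (8) holds. Also $\mathbf E|b_s|\le K\|\delta_s\|\,\|\theta_{s-1}\|=\mathrm o(s^{-1/2})$, so (7) gives $\|Y_t\|_1\to0$. By Hölder's inequality,

$$|\mathbf E(X_t'Y_t)|\le\|X_t\|_4\,\|Y_t\|^{1/2}\,\|Y_t\|_1^{1/2}\longrightarrow0 .$$

Hence $\|Y_t\|^2=t\|\theta_t\|^2-\beta-2\,\mathbf E(X_t'Y_t)\to0$.

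**Relation (5) implies (T).** Let $A_t=\{|\Phi_{t+1}-\mathcal H^{-1}|>\varepsilon\}$. By (i) and (5),

$$\sqrt t\,\|\theta_t\mathbf 1_{A_t}\|\le\|Y_t\|+\|X_t\|_4\,\mathbf P(A_t)^{1/4}\longrightarrow0.\qquad\square$$

Theorem 4 of (Bottou and Le Cun, 2005) lets $\Phi_t$ depend slightly on the current example. The next result covers that case with a weaker requirement on the dependence.

**Theorem 2.** *Theorem 1 remains true when (ii) is replaced by $|\Phi_t-\mathbf E(\Phi_t\mid\mathcal F_{t-1})|\le K/t$.*

*Proof.* Replace $\Phi_t$ by $\mathbf E(\Phi_t\mid\mathcal F_{t-1})$ in (1). This changes $r_t$ by at most $K/t^2$. The two matrices differ by at most $K/t$, so (i), (T) and (P) are unaffected. □

### A.4 Usual scaling matrices

Let $M(z,\theta)$ be a symmetric matrix, bounded and Lipschitz in $\theta$ uniformly in $z$, with $\mathbf E\,M(z,\theta^*)=\mathcal H$. The Hessian of the loss is one example. In the well specified maximum likelihood case, so are $JJ'$ and any Lipschitz Fisher information matrix. Define either

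$$M_t=\mathbf E_z\,M(z,\theta_t)\qquad\text{or}\qquad M_t=\frac1t\sum_{s=1}^tM(z_s,\theta_{s-1}).$$

Fix a compact interval of $(0,\infty)$ containing the eigenvalues of $\mathcal H$. Let $[M_t]$ denote $M_t$ with its eigenvalues clipped to this interval.

**Theorem 3.** *In the setting of section A.2, the matrices $\Phi_{t+1}=[M_t]^{-1}$, with $\Phi_1$ fixed, satisfy (P). Hence (3) and (5) hold.*

*Proof.* These matrices satisfy (ii), and their eigenvalues are bounded away from zero. Lemma 1 applies with $B_t$ empty, and gives $\|\theta_t\|_q=\mathrm o(t^{-1/q})$ for $q=2p\ge4$.

Clipping is the Frobenius projection on a convex set containing $\mathcal H$, and inversion is Lipschitz on this set. For either choice of $M_t$,

$$|\Phi_{t+1}-\mathcal H^{-1}|\le K\Big(|\theta_t|+\frac1t\sum_{s<t}|\theta_s|+\Big|\frac1t\sum_{s=1}^tM(z_s,0)-\mathcal H\Big|\Big).$$

The first two terms have $L^q$ norm $\mathrm o(t^{-1/q})$. So does the third, because it is bounded and has fourth moment $\mathcal O(1/t^2)$. Markov's inequality gives (P), which includes (i). Theorem 1 concludes. □

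### A.5 Speed of the batch procedure

**Theorem 4.** *Let $L$, $C$ and $\mathcal D$ be as in section A.2. Assume that each $C_n$ is convex on $\mathcal D$ and has a minimizer $\theta_n^*\in\mathcal D$ with $\nabla C_n(\theta_n^*)=0$. Then $\|\theta_n^*-\theta^*-m_n\|=\mathcal O(1/n)$. In particular, $\theta_n^*$ satisfies (3).*

*Proof.* We have $\nabla C_n(0)=-\mathcal Hm_n$. Put $E_n=\nabla^2C_n(0)-\mathcal H$ and $\rho_n=|m_n|+|E_n|$, so that $\mathbf E\rho_n^4=\mathcal O(1/n^2)$.

If $|E_n|\le\mu/2$, the proof of (4) applies to the convex function $C_n(\theta)-C_n(0)-\theta'\nabla C_n(0)$, with a deterministic constant $c'>0$. Since $C_n(\theta_n^*)\le C_n(0)$, it gives $c'|\theta_n^*|^2\le|\theta_n^*|\,|\mathcal Hm_n|$. If $|E_n|>\mu/2$, then $|\theta_n^*|\le K|E_n|$ because $\mathcal D$ is bounded. In both cases $|\theta_n^*|\le K\rho_n$.

Expanding $\nabla C_n(\theta_n^*)=0$ around the origin now gives

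$$|\mathcal H(\theta_n^*-m_n)|\le|E_n|\,|\theta_n^*|+K|\theta_n^*|^2\le K\rho_n^2 .$$

Taking $L^2$ norms proves the claim. □

This argument does not need the almost sure lower bound on the empirical Hessians assumed in (Bottou and Le Cun, 2005).

### A.6 Counterexamples

**Theorem 5.** *The setting of section A.2, together with (i) and (ii), does not imply (3). The formula can fail in each of the following situations:*

*a) $1/4\le\Phi_t\le1$, and $\Phi_t=\mathcal H^{-1}$ eventually on every run;*

*b) $\mathbf P\{\Phi_t\ne\mathcal H^{-1}\}=\mathcal O(1/t)$.*

*Proof.* Let $z$ be uniform on $\mathcal D=(-1,1)$, and let $L(z,\theta)=(\theta-z)^2/2$. Then $\theta^*=0$, $\mathcal H=1$ and $\beta=1/3$. Take $r_t=0$, $\theta_0=0$ and $\Phi_1=1$, so that $\theta_1=z_1$.

For $t\ge2$, choose numbers $\gamma_t\in(0,1/2]$, and numbers $\pi_t\le1/4$ decreasing to zero. The events $A_t=\{z_1>1-2\pi_t\}$ decrease and have probability $\pi_t$. Set $\Phi_t=\gamma_t$ on $A_t$, and $\Phi_t=1$ elsewhere.

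Each $\Phi_t$ with $t\ge2$ depends only on $z_1$, and $\Phi_t=1$ eventually on every run. The update

$$\theta_t=\Big(1-\frac{\Phi_t}t\Big)\theta_{t-1}+\frac{\Phi_t}t\,z_t$$

is a convex combination and stays in $\mathcal D$. All the assumptions therefore hold.

On $A_t$ we have $z_1>1/2$ and, for $1\le s\le t$, $\mathbf E(\theta_s\mid z_1)=z_1\prod_{j=2}^s(1-\gamma_j/j)$. Jensen's inequality gives

$$\mathbf E\big(\theta_s^2\,\mathbf 1_{A_t}\big)\ge\frac{\pi_t}4\prod_{j=2}^s\Big(1-\frac{\gamma_j}j\Big)^2. \tag{10}$$

For (a), take $\gamma_t=1/4$ and $\pi_t=t^{-1/4}/4$. Since $1-\frac1{4j}\ge(1-\frac1j)^{1/4}$, (10) with $s=t$ gives

$$t\,\mathbf E\,\theta_t^2\ge\frac{t^{1/4}}{16}\longrightarrow\infty .$$

For (b), take $\gamma_t=1/t$ and $\pi_t=1/(2t)$. Since $\prod_{j=2}^s(1-j^{-2})\ge1/2$, (10) with $s=t-1$ gives $\mathbf E(\theta_{t-1}^2\mathbf 1_{A_t})\ge1/(32t)$. Thus (T) fails for $\varepsilon=1/4$, and (3) fails by Theorem 1. □

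## References

Bottou, L. (1998). Online algorithms and stochastic approximations. In Saad, D., editor, *Online Learning and Neural Networks*. Cambridge University Press.

Bottou, L. and Le Cun, Y. (2005). On-line learning for very large datasets. *Applied Stochastic Models in Business and Industry*, 21(2):137–151.

Chung, K. L. (1954). On a stochastic approximation method. *Annals of Mathematical Statistics*, 25:463–483.

Devraj, A. M., Bušić, A., and Meyn, S. P. (2018). Optimal matrix momentum stochastic approximation and applications to Q-learning. arXiv:1809.06277.

Fabian, V. (1968). On asymptotic normality in stochastic approximation. *Annals of Mathematical Statistics*, 39:1327–1332.

Gadat, S. and Panloup, F. (2017). Optimal non-asymptotic bound of the Ruppert-Polyak averaging without strong convexity. arXiv:1709.03342.

Godichon-Baggioni, A. and Tarrago, P. (2023). Non asymptotic analysis of adaptive stochastic gradient algorithms and applications. arXiv:2303.01370.

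Kersting, G. (1977). Almost sure approximation of the Robbins-Monro process by sums of independent random variables. *Annals of Probability*, 5(6):954–965.

Lacoste-Julien, S., Schmidt, M., and Bach, F. (2012). A simpler approach to obtaining an O(1/t) convergence rate for the projected stochastic subgradient method. arXiv:1212.2002.

Lai, T. L. and Robbins, H. (1979). Adaptive design and stochastic approximation. *Annals of Statistics*, 7(6):1196–1221.

Leluc, R. and Portier, F. (2020). Asymptotic optimality of conditioned stochastic gradient descent. arXiv:2006.02745.

Moulines, E. and Bach, F. (2011). Non-asymptotic analysis of stochastic approximation algorithms for machine learning. In *Advances in Neural Information Processing Systems 24*, pages 451–459.

Murata, N. and Amari, S. (1999). Statistical analysis of learning dynamics. *Signal Processing*, 74(1):3–28.
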